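# Reserve Prices in Generalized Second-Price Auctions: A Sharp Threshold for $\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—A seller repeatedly offers $k$ slots of different quality to $m\ge k$ bidders, whose bids are i.i.d. from an arbitrary unknown distribution. She sets a reserve price and observes only her total revenue. We prove that regret $\tilde O(\sqrt T)$ is achievable if and only if $k\le4$ or $m\ge2k-3$. In every other case the minimax regret lies polynomially above $\sqrt T$ and polynomially below $T^{2/3}$. When $m=k\ge4$ or $4m\le5k-6$, it equals $T^{(2k-4)/(2m+k-4)}$ up to logarithmic factors. These results hold for both generalized second-price and VCG payments.

**Index Terms**—Online learning, position auctions, partial feedback, order statistics.

## I. INTRODUCTION

A publisher sells the advertising slots on a page through an exchange. She controls the reserve price, and after each auction she receives one number, the revenue of the page. How much must she lose while learning the best reserve?

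For one slot, Cesa-Bianchi, Gentile, and Mansour [1] showed that the regret over $T$ auctions is $\tilde O(\sqrt T)$ as soon as there are two i.i.d. bidders. With a single buyer the rate is $T^{2/3}$ [2]. Competition helps because the revenue reveals the second-highest bid, whose law determines the bid distribution.

They left open the extension to the generalized second-price (GSP) auction [3], [4], which sells several slots at once. There the revenue is a weighted sum of dependent, censored order statistics, and it usually reveals no bid at all. We determine exactly when the $\sqrt T$ rate survives.

### A. Our Results

Let $\mathcal R_T$ be the minimax expected regret over all bid distributions on $[0,1]$. Slots beyond the $m$-th are never filled, so we take $2\le k\le m$. Call the auction *thin* if $m=k\ge4$ or $4m\le5k-6$.

**Theorem 1:** *For every choice of slot qualities, the following hold.*

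1. *If $k\le4$ or $m\ge2k-3$, then $\mathcal R_T=\tilde\Theta(\sqrt T)$.*
2. *Otherwise there is $\alpha>0$ such that $T^{1/2+\alpha}\le\mathcal R_T\le T^{2/3-\alpha}$ for all large $T$.*
3. *In a thin auction, $\mathcal R_T=\tilde\Theta\big(T^{(2k-4)/(2m+k-4)}\big)$.*

For example, with five slots the rate is $T^{6/11}$ for five bidders, is still polynomially above $\sqrt T$ for six, and is $\sqrt T$ for seven or more. The exponents in part 3 are dense in $[4/7,2/3]$. Theorem 1 follows from Theorems 2 and 3 below.

The threshold comes from comparing two rare events. Suppose a small fraction $x$ of the bids lies below the reserve. The revenue reveals the fine structure of the distribution near the reserve when all bids but one are low, which has probability about $x^{m-1}$. So $n$ auctions give relative accuracy $(nx^{m-1})^{-1/2}$. The cost of such an error is proportional to the probability of an unsold slot, about $x^{m-k+1}$. The product is $x^{(m-2k+3)/2}/\sqrt n$, which is uniformly $O(1/\sqrt n)$ exactly when $m\ge2k-3$.

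Below this threshold, the seller can also count unusually small revenues, which signal an unsold slot. This gives the optimal rate in thin auctions and explains the exception $m=k=4$. A lower bound must defeat every such statistic. We do so by perturbing the bid distribution along Thue–Morse words.

### B. Related Work

For $k\ge2$, discretizing the reserve as in [2] gives regret $\tilde O(T^{2/3})$. We know of no better earlier bound under total-revenue feedback, and of no lower bound above $\sqrt T$.

Mohri and Muñoz Medina [5] learn GSP reserves from observed bids, and Roughgarden and Schrijvers [6] learn position auctions from value samples. For one item, [7] obtains $\tilde O(\sqrt T)$ regret against nonstochastic bids when the highest bid is also revealed, and [8] estimates bid distributions from prices and winners' identities. All of these works observe individual bids or values.

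We borrow several ideas. Staged elimination, with low prices used to learn about higher ones, comes from [1]. Lower bounds with many competing peaks appear in [2]. Dai, Lin, and Slivkins [9] exploit the fact that nearby near-optimal prices enclose little probability, as we do in Lemma 5. That lemma also uses the determinant argument for linear classes [10]. The cancellation property of Thue–Morse words goes back to Prouhet and to Mal'cev's nilpotency identities; see [11] for its combinatorial form.

## II. LEARNING FROM TOTAL REVENUE

### A. Preliminaries

The number $m$ and the qualities $c_1\ge\dots\ge c_k>0$ are known, and $\sum_s c_s=1$. Put $c_s=0$ for $s>k$, and
$$d=m-k,\qquad Q_r=c_1+\dots+c_r,\qquad \gamma=c_k/3.$$
The ordered bids are $B^{(1)}\ge\dots\ge B^{(m)}$, with $B^{(m+1)}=0$. Let $N(p)$ be the number of bids that are at least $p$. We write $F(p)=\mathbb P(B<p)$, and $F[s,t)$ for the mass of $[s,t)$. Atoms are allowed.

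With reserve $p$, GSP sells slot $s\le N(p)$ for $c_s\max\{p,B^{(s+1)}\}$. The revenue is therefore
$$R(p)=pQ_{N(p)}+\sum_{s=1}^k w_s\big(B^{(s+1)}-p\big)^+=pQ_{N(p)}+\int_p^\infty W_{N(t)}\,dt,\tag{1}$$
where $w_s=c_s$ and $W_r=\sum_{s<r}w_s$. It lies in $[0,1]$ and is nondecreasing in each bid.

We use only that $w_1>0$, $w_s\ge0$, $\sum_{s\le k}w_s=1$, and $W_r<Q_r$ for $1\le r\le k$. Our results thus also cover the truthful VCG auction, where $w_s=s(c_s-c_{s+1})$, provided $c_1>c_2$.

In round $t$ the seller chooses $p_t$, fresh bids are drawn, and she sees $R(p_t)$. With $\mu_F(p)=\mathbb E_FR(p)$, her regret is $\sum_{t\le T}(\sup\mu_F-\mu_F(p_t))$. Unless stated otherwise, constants in $O,\lesssim,\asymp$ depend only on the auction, and $T$ is large. All proofs are in the Appendix.

For $N\sim\mathrm{Bin}(m,1-x)$, define the polynomials $U(x)=1-\mathbb EQ_N$ and $V(x)=1-\mathbb EW_N$.

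**Fact 1:** *The functions $U,V$ are nondecreasing on $[0,1]$, with*
$$U'\asymp V\asymp x^d,\qquad U\asymp x^{d+1},\qquad V-U\asymp x^d(1-x).$$
*Moreover, $\mu_F(p)=p(1-U(F(p)))+\int_p^\infty(1-V(F(y)))\,dy$. Hence, for $s\le t$,*
$$\mu_F(t)-\mu_F(s)=\int_s^tV(F(y))\,dy-tU(F(t))+sU(F(s)).\tag{2}$$

In particular, rounding a price down to a multiple of $1/T$ loses at most $1/T$.

### B. The Algorithm

The algorithm keeps a set $\mathcal F$ of plausible distributions and a set $P$ of active prices. Let $\overline\mu(p)$ and $\underline\mu(p)$ be the supremum and infimum of $\mu_G(p)$ over $G\in\mathcal F$. Their difference is the *width* of $p$. Put $L=\lceil\log_2T\rceil$.

*Batches.* A batch of weight $n$ at $p$ plays $p$ for $\lceil100nL\rceil$ rounds. It then deletes from $\mathcal F$ every $G$ such that, for some interval $I$, the square roots of $\mathbb P_G(R(p)\in I)$ and of the observed frequency of $I$ differ by more than $1/(2\sqrt n)$.

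By the relative Vapnik–Chervonenkis inequality [12, Theorem 5.1], with $\ell$ samples the probability that this difference exceeds $\eta$ for the true law and some interval is at most $8(2\ell+1)^2e^{-\ell\eta^2/4}$. So $F$ is never deleted, with probability at least $1-1/T$. We work on this event. After the batch, every $G\in\mathcal F$ satisfies
$$\Big|\sqrt{\mathbb E_Gg(R(p))}-\sqrt{\mathbb E_Fg(R(p))}\Big|\le n^{-1/2}\tag{3}$$
for every interval indicator $g$. By Minkowski's inequality over level sets, (3) also holds for every monotone $g$ with values in $[0,1]$.

*Bisection.* To bisect a set of consecutive active prices, we perform a prescribed action at its endpoints $a\le b$ and then apply a test. If the test fails and $a<b$, we split the set into two halves by rank and recurse.

Suppose every split set satisfies $\Theta(b)-\Theta(a)\ge1$, for a nondecreasing function $\Theta$ of total increase $J$. Sets at the same depth are disjoint, so $O((1+J)L)$ sets are examined. We call such a $\Theta$ a *gauge*.

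*Parameters.* Let $\sigma=d+1$ in a thin auction and $\sigma=0$ otherwise. In the stage of accuracy $\epsilon$, put
$$\xi=(\epsilon/2)^{2/(m-1+\sigma)},\quad H=\max\{1,\xi^{d+1+\sigma}/\epsilon\},\quad n=L^8H/\epsilon^2,\quad \zeta=\epsilon/L^2.$$
Let $\psi(x)=m\ln x-\ln(1-x)$, with its argument clipped to $[\xi,1-\epsilon/(mL)]$. For endpoints $a\le b$, let $x_-=\inf_{\mathcal F}G(a)$ and $x_+=\sup_{\mathcal F}G(b)$. With $C_0$ a large constant, we use the tests
$$\psi(x_+)-\psi(x_-)\le1/8,\tag{4}$$
$$\max\{bx_+^{d+1},L^3\epsilon\}\le C_0\max\{ax_-^{d+1},L^3\epsilon\}.\tag{5}$$

**Algorithm 1**

Start with all distributions in $\mathcal F$ and with $P=\{0,1/T,\dots,1\}$. For $\epsilon=1,\frac12,\frac14,\dots$, until $T$ rounds have been played:

1. **Find windows.** Split $P$ into $O(L)$ groups whose endpoints satisfy $b\le(1+\gamma)a$. Bisect each group, playing batches of weight $n$ at the endpoints. The test is (4), together with (5) in a thin auction. Call the resulting sets *windows*, and record their values $x_\pm$.
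2. **Probe.** Bisect each window, testing whether all widths in the current set are at most $\epsilon/4$. The action at an endpoint $p$, called a *probe*, is as follows. Play a *short* batch of weight $\max\{x_+,\xi\}^\sigma\zeta^{-2}$. If the width of $p$ still exceeds $\epsilon/16$, play a *long* batch of weight $\zeta^{-2}$.
3. **Eliminate.** Keep the prices $p\in P$ with $\overline\mu(p)\ge\max_P\underline\mu$.

If $\mathcal F$ becomes empty, play arbitrarily.

### C. Regret Analysis

By (3), a probe leaves width at most $\epsilon/16$. Step 3 maintains the following invariant. For every $G\in\mathcal F$, the set $P$ contains a grid maximizer of $\mu_G$, and
$$|\mu_G(s)-\mu_G(t)|\le\epsilon\qquad(s,t\in P).\tag{6}$$
A completed stage lasts at least $\epsilon^{-2}$ rounds, so every stage that starts has $\epsilon\ge1/(2\sqrt T)$. Thus active prices are $2\epsilon$-optimal for every $G\in\mathcal F$.

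The first lemma says that a good reserve has substantial probability just above it.

**Lemma 1:** *There is a constant $c_*>0$ with the following property. If $G\in\mathcal F$, $p\in P$, $G(p)\le c_*$, and $pG(p)^{d+1}\ge L^3\epsilon$, then $G[p,(1+\gamma)p)\ge c_*$.*

**Lemma 2:** *Step 1 plays $O(L^3)$ batches. Every window passes its test and is of one of three types:*

- *low: $x_-<\xi$ and $x_+^m\le2\xi^m$;*
- *middle: $\xi\le x_-\le x_+\le1-\epsilon/(mL)$;*
- *top: $m(1-x_-)\le2\epsilon/L$.*

For a window with endpoints $a\le b$, write
$$x=x_+,\qquad A=x^{d+1},\qquad\beta=(nx^{m-1})^{-1/2}.$$
In a middle window the choice of parameters gives
$$\beta\le2L^{-4},\qquad A\beta^2\le\xi^{2-k}/n\le4\epsilon L^{-8}.\tag{7}$$

The next lemma replaces the explicit inversion formula of [1].

**Lemma 3:** *In a middle window, every $G\in\mathcal F$ satisfies $\sup_{t\in[a,b]}|G(t)-F(t)|\le Cx\beta/m$, with $C$ an absolute constant.*

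**Lemma 4:** *The number of probes is $\tilde O(1+bU(x)/\epsilon)$ in any window, $\tilde O(1+(A\beta/\epsilon)^2)$ in a middle window, and at most two in a top window.*

In thin auctions, a few long batches teach the seller how small revenues are related to the mean revenue. Most probes then need only a short batch.

**Lemma 5:** *In a thin auction, each window receives $\tilde O(H)$ long batches.*

**Theorem 2:** *For every $F$, with probability at least $1-1/T$, Algorithm 1 has regret*
$$\tilde O\Big(\sqrt T+T^{(2k-4)/(m+2k-5+\sigma)}\Big).$$

### D. Lower Bounds

**Theorem 3:** *We always have $\mathcal R_T=\Omega(\sqrt T)$ and $\mathcal R_T=\tilde\Omega\big(T^{(2k-4)/(2m+k-4)}\big)$. If $k<m<2k-3$, then also $\mathcal R_T=\tilde\Omega(T^{1/2+\alpha})$, where*
$$\alpha=\frac{2k-3-m}{2(2k-3-m)+8(d+1)(m+d-1)}>0.$$

We construct the hard distributions on $[0,\infty)$ and rescale them at the end. The parameters are an integer $j\in\{0,d\}$, a small $\xi$, a step $h=\xi^{1+\kappa}$ with $\kappa>0$ fixed, and an amplitude $\vartheta$. If $j=0$, then $\vartheta=1/2$. If $j=d\ge1$, then $|\vartheta|\le1/2$ and $\vartheta$ has sign $(-1)^d$.

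We describe measures by words, read in order of increasing price. The letter $\mathsf a^s$ places an atom of mass $sh$, and $\mathsf b^s$ advances the price by $sh$. Define
$$\mathsf u_0^\pm=\mathsf a^{1\pm\vartheta}\mathsf b,\qquad \mathsf u_{l+1}^\pm=\mathsf u_l^\pm\mathsf u_l^\mp.$$
The distribution $F_0$ has mass $\xi$ at zero. Starting at price $p_0=1$, it follows the word
$$\mathsf a^M\mathsf b\prod_{i=1}^K\big(\mathsf u_j^+\,\mathsf b^{g_i}\mathsf a^M\,\mathsf u_j^-\big),$$
which ends at a price $\bar p$. The remaining mass is distributed as $\bar p$ plus an exponential variable of rate $\lambda$. Let $p_i$ be the position of $\mathsf a^M$ in factor $i$. The distribution $F_i$ is obtained by exchanging $\mathsf u_j^+$ and $\mathsf u_j^-$ in that factor.

*Cell $i$* consists of the prices strictly above the first atom of factor $i$ and at most its last atom. Its *core* consists of the prices strictly above the last atom of the left word $\mathsf u_j^\pm$ and at most $p_i$. The rest of the cell is its *flank*, which is empty if $j=0$. Put $\epsilon=|\vartheta|\xi^{d-j}h^{j+1}$.

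**Lemma 6:** *One can choose constants $M,\lambda$, lengths $g_i=O(1)$, and $K\asymp\xi/h$ so that the word has mass and length at most $\xi$, and the following hold. Under $F_0$, every flank price loses at least $\xi^dh$ per round. Under $F_i$, every price outside cell $i$ loses $\Omega(\epsilon)$ per round.*

**Lemma 7:** *Let $P_{i,p}$ be the law of $R(p)$ under $F_i$. Then*
$$\mathrm{KL}(P_{0,p}\|P_{i,p})\lesssim\vartheta^2\ln\frac1\xi\cdot\begin{cases}h\xi^{m-2}+h^{2j+4}&\text{outside cell } i,\\ h\xi^{m-2}+h^{2j+2}&\text{in its core, if } j\ge1,\\ h\xi^{m-2}+h^4+\xi^{d-1}h^2&\text{in its core, if } j=0,\\ h&\text{in its flank.}\end{cases}$$

## III. EXTENSIONS

### A. Many Bidders

The single-slot bound of [1] has no explicit dependence on $m$. The same holds here above the threshold.

**Theorem 4:** *For $m\ge2k-3$, the $\tilde O(\sqrt T)$ bound of Theorem 2 holds with constants independent of $m$.*

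### B. Itemized Prices

The slower rates are caused by adding up the payments.

**Theorem 5:** *If a GSP seller observes the payment for each slot, then $\tilde O(\sqrt T)$ regret is achievable for all $2\le k\le m$.*

## IV. CONCLUSIONS AND DISCUSSION

Total revenue supports the same regret exponent as full observation of the bids exactly when $k\le4$ or $m\ge2k-3$. In every other market, an exchange that withholds the individual payments increases the seller's worst-case regret by a power of $T$.

Two questions remain. For non-thin auctions with $m<2k-3$, we place the exponent strictly between $1/2$ and $2/3$ but do not determine it. Also, Algorithm 1 optimizes over a set of distributions, and we have not shown that it can be implemented efficiently.

## APPENDIX: MAIN PROOFS

**Proof of Fact 1:** The formula for $\mu_F$ follows by taking expectations in (1). We have $U=\sum_sc_s\mathbb P(N\le s-1)$ and $V=\sum_sw_s\mathbb P(N\le s)$. For $s<m$,
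$$\frac{d}{dx}\mathbb P(N\le s)=m\binom{m-1}{s}x^{m-1-s}(1-x)^s.\tag{8}$$
This gives monotonicity and the estimates for $U'$ and $U$. Finally,
$$V-U=\sum_{r=1}^k(Q_r-W_r)\mathbb P(N=r)\asymp x^d(1-x).\qquad\square$$

**Proof of Lemma 1:** Let $I(t)=\int_p^tV(G(y))\,dy$. Near-optimality of $p$ and (2) give
$$I(t)\le2\epsilon+CpG(t)^{d+1}\qquad(p\le t\le(1+\gamma)p).$$
On the upper half of this range, the hypothesis gives $I(t)\ge4\epsilon$. There $I(t)\lesssim pG(t)^{d+1}$, and hence $I'\gtrsim(I/p)^{d/(d+1)}$ almost everywhere. So $(I/p)^{1/(d+1)}$ grows at rate $\Omega(1/p)$, and $G((1+\gamma)p)$ is at least a positive constant. Let $c_*$ be half of that constant. $\square$

**Proof of Lemma 2:** Price zero is a low window by itself. For $p>0$, the event $\{R(p)<pQ_2\}$ equals $\{N(p)\le1\}$. Its probability is $\pi(F(p))$, where $\pi(x)=mx^{m-1}-(m-1)x^m$. With $v=m(1-x)$,
$$\pi\le(1+v)x^{m-1},\qquad 1-\pi\le\min\{1,v^2\},\qquad\pi'=(m-1)vx^{m-2}.\tag{9}$$
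Hence $(\arcsin\sqrt\pi)'\ge(m-1)x^{(m-3)/2}/\sqrt8$. Applying (3) to the event and its complement gives
$$\big|G(p)^{(m-1)/2}-F(p)^{(m-1)/2}\big|\lesssim n^{-1/2}.\tag{10}$$

As a function of $z=x^{(m-1)/2}$, the derivative of $\psi$ is at most $4(1+1/v)/z$. In the unclipped range, $z\ge\epsilon/2$ and $v\ge\epsilon/L$, and at least one of $z,v$ is at least $1/2$. So the derivative is $O(L/\epsilon)$, and $|\psi(G(p))-\psi(F(p))|=O(L^{-3})$. Therefore (4) can fail only if $\psi(F(b))-\psi(F(a))\ge1/16$.

The total increase of $\psi$ is $O(L)$. It is at least $\ln(L/2)$, since $1-\xi\ge1/(2m)$. Thus (4) implies one of the three listed types. All constants so far are absolute.

Suppose now that (4) holds and (5) fails. For large $C_0$ the set must be low. Also $x_+\le c_*$, since otherwise $\epsilon\gtrsim1$ and both maxima in (5) equal $L^3\epsilon$. Put $y_G(p)=\max\{pG(p)^{d+1},L^3\epsilon\}$.

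The event $R(p)<p$ requires at least $d+1$ bids below $p$. It occurs if exactly $d+1$ bids are below $p$ and the others lie in $[p,(1+\gamma)p)$. By Lemma 1,
$$y_G(p)\asymp\max\{p\,\mathbb P_G(R(p)<p),L^3\epsilon\}.$$
So (3) gives $y_G\asymp y_F$ at both endpoints. For large $C_0$, failure of (5) then implies $\ln y_F(b)-\ln y_F(a)\ge1$.

Singletons therefore pass, and $16\psi(F(p))+\ln y_F(p)$ is a gauge of increase $O(L)$ on each group. $\square$

**Proof of Lemma 3:** Put $\delta(t)=G(t)-F(t)$ and $\Delta=\sup_{[a,b]}|\delta|$. For $t\in[a,b]$, consider the observable event
$$E_t=\{R(a)<aQ_2+w_1(t-a)\}.$$
Fix $m-1$ bids. The values of the remaining bid for which $E_t$ occurs form an initial interval $I$. For $F_\theta=F+\theta(G-F)$,
$$\frac{d}{d\theta}\mathbb P_{F_\theta}(E_t)=m\,\mathbb E_{F_\theta}\big[(G-F)(I)\big].$$
There are four cases for the fixed bids.

1. Two of them are at least $t$. Then $I$ is empty.
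2. At most one is at least $a$, and none is at least $t$. Then $I=[0,1]$.
3. One is at least $t$ and the rest are below $a$. Then $I=[0,t)$. This case has probability at least $q=(m-1)x_-^{m-2}(1-x_+)$.
4. Their second-highest value lies in $[a,t)$.

In case 4, the occurrence of $E_t$ does not change as the remaining bid varies in $[0,a)$, or as it varies in $[t,1]$. So $|(G-F)(I)|\le\Delta$. By (8) and (4), this case has probability at most
$$(m-1)(m-2)x_+^{m-3}(1-x_-)(x_+-x_-)\le(e^{1/8}-1)e^{1/8}q\le q/2.$$
Integrating over $\theta$ gives
$$|\mathbb P_G(E_t)-\mathbb P_F(E_t)|\ge mq\big(|\delta(t)|-\Delta/2\big).$$

Both probabilities lie between $\pi(x_-)$ and $\pi(x_+)$. By (3) for the batch at $a$, and by (9), their difference is at most
$$2n^{-1/2}\min\{\pi(x_+),1-\pi(x_-)\}^{1/2}\le Cn^{-1/2}m(1-x)x^{(m-1)/2}.$$
Taking the supremum over $t$ proves the lemma. $\square$

**Proof of Lemma 4:** In a top window, $0\le\mu_G(p)\le m(1-x_-)\le2\epsilon/L$, so the test passes at once. In general, the test passes if $|\mu_G-\mu_F|\le\epsilon/8$ on the current set for all $G\in\mathcal F$.

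*Any window.* By monotonicity, (2), and (6), every $y\in[a,b]$ satisfies
$$(b-y)V(G(y))\le\int_a^bV(G)\le\epsilon+bU(x).$$
Define
$$\Gamma(t)=\int_a^t\min\Big\{1,\frac{\epsilon+bU(x)}{b-y}\Big\}\,dy.$$
Then $\Gamma-\mu_G$ is nondecreasing for every $G\in\mathcal F$. Between two probed prices, $|\mu_G-\mu_F|$ is therefore at most $\epsilon/16$ plus the increase of $\Gamma-\mu_F$. So $16(\Gamma-\mu_F)/\epsilon$ is a gauge, and its total increase is $O(L(1+bU(x)/\epsilon))$.

*Middle window.* The bound on $\int_a^bV(G)$ gives $x^d(b-a)\lesssim A+\epsilon$. Lemma 3 gives
$$|V(G)-V(F)|\lesssim x^d\beta,\qquad|U(G)-U(F)|\lesssim A\beta.$$
By (2), $\mu_G-\mu_F$ varies by $O(\beta(A+\epsilon))$ on the window. If $A\beta\le\epsilon/L$, two probes suffice.

Otherwise, $A\beta=x^{(m-2k+3)/2}n^{-1/2}>\epsilon/L$. This forces $m<2k-3$, hence $k\ge4$, and also $x\le1/2$ and $A\ge\epsilon$. In particular, $b-a\lesssim x$. Since $w_1(b-a)\le ac_3$, the event $E_t$ implies $N(a)\le2$. Thus, for $a\le s\le t\le b$,
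$$\mathbb P_G(E_t\setminus E_s)=\binom m2G(a)^{m-2}\big(2-G(s)-G(t)\big)\,G[s,t).$$
The factor multiplying $G[s,t)$ is of order $x^{m-2}$. It changes by a relative $O(\beta)$ when $G$ is replaced by $F$. If $t-s+F[s,t)\le x\rho$ with $\rho\le1$, then (3) yields
$$|\delta(t)-\delta(s)|\lesssim x(\beta\sqrt\rho+\beta^2).$$

Substitute $U(G)-U(F)=\delta\int_0^1U'(F+\theta\delta)\,d\theta$ into (2), and use $U'\lesssim x^d$ and $|U''|\lesssim x^{d-1}$. It follows that $\mu_G-\mu_F$ changes by $O(A\beta\sqrt\rho+A\beta^2)$ between $s$ and $t$. For $\rho=(\epsilon/(LA\beta))^2$ this is $O(\epsilon/L)$, by (7). So $(t+F(t))/(x\rho)$ is a gauge of increase $O(1/\rho)$. $\square$

**Proof of Lemma 5:** If $bA\le L^4\epsilon$, Lemma 4 gives $\tilde O(1)$ probes. The same holds if $x>c_*$, because then $A\beta\lesssim\epsilon$ in a middle window and $\epsilon\gtrsim1$ in a low one. Exclude these cases. By (5), $x_-\asymp x$, and Lemma 1 applies at every active price of the window.

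*Step 1: blocks.* Put $\bar d=\max\{d,1\}$. Cut $[a,b]$ into $\lceil L^2H\rceil$ equal parts, and shrink each part containing active prices to a *block* $[s,t]$ with active endpoints. Equations (2) and (6) give
$$b-a\lesssim bx,\qquad G[s,t)\lesssim\frac{t-s}{b}+\frac{\epsilon}{bx^d}.$$
So $(t-s)/b$ and all the masses $G[s,t)$ are at most
$$\eta=Cx\Big(\frac1{L^2H}+\frac\epsilon{bA}\Big)\lesssim xL^{-2}.$$
For $p\in[s,t]$ we have $|F[p,t)-G[p,t)|\le\tau$, where $\tau=\eta$ in a low window and $\tau=Cx\beta$ in a middle window. We claim that
$$Lb\,x^{\bar d-1}\eta\tau\lesssim\zeta.\tag{11}$$

Since $\epsilon\asymp\xi^{(m+d)/2}$, thinness gives $\xi^{\bar d+1}\lesssim\epsilon H^2$. Indeed, this holds if $d=0$ and $m\ge4$, or if $d\ge1$ and $m\ge5d+6$. In a low window, (11) follows from this and $bA>L^4\epsilon$.

In a middle window it suffices, by (7), to show that $x^{\bar d+1}\beta\lesssim\epsilon HL^{-4}$. The left side is a constant times a power of $x$, so we check $x=1$ and $x=\xi$. The first case is immediate. In the second, its square is at most $\xi^{\bar d+1}A\beta^2\lesssim\epsilon^2H^2L^{-8}$. This proves (11).

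*Step 2: a statistic of small variance.* Take a nonincreasing function $\phi$ that equals $b$ below $(1-2\gamma)b$, vanishes above $(1-\gamma)b$, and satisfies $|\phi^{(l)}|\le b(CL/b)^l$ for $l\le L$. A rescaled tail function of a sum of $L+1$ uniform variables has these properties.

Let $u_G(p)=\mathbb E_G\phi(R(p))$. If $N(p)\ge k$, then $R(p)\ge a\ge(1-\gamma)b$. Hence $u_G(p)\lesssim A$, and by (3) a short batch gives
$$|u_G(p)-u_F(p)|\lesssim\zeta.\tag{12}$$

*Step 3: a linear relation.* We claim that each block has a map $\Phi:[s,t]\to[-1,1]^{O(L)}$, independent of $G$, with the following property. For each $G\in\mathcal F$ there are a number $\varrho=O(1)$ and a vector $\theta$ of norm $T^{O(1)}$ such that, on the block,
$$\mu_G-\mu_F+\varrho(u_G-u_F)=\langle\theta,\Phi\rangle+O(\zeta).\tag{13}$$

Let $D$ be the restriction of $F-G$ to $[s,t)$, together with an atom at zero that makes its total mass zero. The signed measure $\tilde G=G+D$ agrees with $F$ on $[s,t)$. Expectations under $\tilde G$ mean integrals against $\tilde G^{\otimes m}$. Let $g$ be $\phi$ or the identity.

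Fix $m-1$ bids and regard $g(R(p))$ as a function of the remaining bid. It is constant below $p$. At $p$ it has a jump $j_p$, with $|j_p|\le b$, which vanishes unless at least $d$ fixed bids are below $p$. On $[p,t)$ it is $O(L)$-Lipschitz, and it is constant there unless at least $d-1$ fixed bids are below $t$. Integration by parts shows that its integral against $D$ is
$$j_pD[p,t)+O(Lb\eta\tau)\,\mathbf 1\{\text{at least } d-1\text{ fixed bids are below } t\}.$$

Now average the fixed bids under $G+yD$, where $0\le y\le1$. This measure has variation $O(x)$ on $[0,t)$, and $D$ has total variation $O(\eta)$. So replacing $G+yD$ by $G$ changes the average of $j_p$ by $O(b\eta x^{\bar d-1})$. Replacing $j_p$ by $j_t$ changes it by $O(Lb\eta x^{\bar d-1})$, because either a fixed bid lies in $[s,t)$ or $|j_p-j_t|\lesssim Lb\eta$. Integrating over $y$ and using (11), we obtain
$$\mathbb E_{\tilde G}g(R(p))-\mathbb E_Gg(R(p))=mJ_gD[p,t)+O(\zeta),\qquad J_g=\mathbb E_Gj_t.$$

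We have $|J_{\rm id}|\lesssim bx^d$. For $g=\phi$ the jump is never positive. It equals $-b$ if $d$ fixed bids are below $t$ and the other $k-1$ lie in $[t,(1+\gamma)t)$. Lemma 1 therefore gives $|J_\phi|\gtrsim bx^d$. Choose $\varrho=-J_{\rm id}/J_\phi$. Then replacing $G$ by $\tilde G$ changes the left side of (13) by $O(\zeta)$.

It remains to expand expectations under $\tilde G$ and $F$ in common features. Separate the cases with $r$ bids at least $t$ and $q$ bids in $[s,t)$. By (1),
$$R(p)=tQ_{N(p)}+Y+Z,\qquad Y=\int_t^\infty W_{N(y)}\,dy,\qquad|Z|\le b\eta.$$
Here $Y$ depends only on the $r$ upper bids, while $N(p)$ and $Z$ depend only on $p$, $r$, and the $q$ bids in the block. Expand $g$ in $Z$ to degree $L-1$. The remainder is at most $(CL\eta)^L/L!\le T^{-2}$. Both expectations thus become linear combinations of
$$\Phi_{r,q,i,l}(p)=\int_{[s,t)^q}\mathbf 1\{N(p)=i\}(Z/b)^l\,dF^{\otimes q},\qquad l<L,$$
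with coefficients $O((CL)^l/l!)=T^{O(1)}$ that do not depend on $p$. This proves (13).

*Step 4: counting.* Let $p_1,p_2,\dots$ be the prices of the long batches in one block. Just before the $i$-th, some $G\in\mathcal F$ has $|\mu_G(p_i)-\mu_F(p_i)|>\epsilon/32$. By (3), (12), and (13), its vector $\theta$ satisfies
$$|\langle\theta,\Phi(p_i)\rangle|\gtrsim\epsilon,\qquad|\langle\theta,\Phi(p_l)\rangle|\lesssim\zeta\quad(l<i).$$
Let $\Sigma_i=T^{-C}I+\sum_{l<i}\Phi(p_l)\Phi(p_l)^\top$, with $C$ large. Then $\theta^\top\Sigma_i\theta\lesssim i\zeta^2$, and Cauchy–Schwarz gives
$$\Phi(p_i)^\top\Sigma_i^{-1}\Phi(p_i)\gtrsim L^4/i.$$
While $i\le L^3$, each long batch therefore at least doubles $\det\Sigma_i$. But the dimension is $O(L)$ and all eigenvalues lie between $T^{-C}$ and $T^{O(1)}$. Hence there are $O(L^2)$ long batches per block. $\square$

**Proof of Theorem 2:** We show that a stage lasts $\tilde O(H/\epsilon^2)$ rounds. Lemma 2 gives this bound for Step 1, and shows that there are $\tilde O(1)$ windows.

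By Lemma 4, the short batches take $\tilde O(\epsilon^{-2})$ rounds in a top window, and $\tilde O((1+\xi^{d+1}/\epsilon)\xi^\sigma\epsilon^{-2})$ rounds in a low one. In a middle window they take
$$\tilde O\big(\epsilon^{-2}(1+x^{m-2k+3+\sigma}/H)\big)$$
rounds. The power of $x$ equals $1$ at $x=1$ and is at most $4H^2$ at $x=\xi$, so this is within the bound. Long batches have the same weight as short ones if $\sigma=0$. Otherwise Lemma 5 applies.

We have $H/\epsilon^2\asymp\epsilon^{-z}$, where
$$z=\max\Big\{2,\ 1+\frac{2k-4}{m-1+\sigma}\Big\}.$$
Each of the $O(L)$ stages costs at most $2\epsilon\min\{T,\tilde O(\epsilon^{-z})\}=\tilde O(T^{1-1/z})$. $\square$

**Proof of Lemma 6:** As long as the mass and length of the word are at most $\xi$, we have $F_0\in[\xi,2\xi]$ along it. By Fact 1, $\mu_{F_0}$ then rises by $\Theta(s\xi^dh)$ along $\mathsf b^s$ and falls by $\Theta(s\xi^dh)$ just after $\mathsf a^s$.

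Choose $M$ so that the fall after $\mathsf a^M$ exceeds the largest possible rise over a length $2^{j+1}h$ by at least $\xi^dh$. Successively choose $g_i=O(1)$ so that $\mu_{F_0}(p_i)=\mu_{F_0}(p_0)$. Take $K$ to be a sufficiently small multiple of $\xi/h$.

The revenue increases on $[0,1]$. Beyond $\bar p$, its derivative is $V-U-p\lambda(1-x)U'$ at $x=F_0(p)$, which is negative for a large constant $\lambda$. So all the $p_i$ are optimal under $F_0$, and flank prices lose at least $\xi^dh$.

The difference $\mu_{F_i}-\mu_{F_0}$ vanishes above cell $i$. It remains to show that it is $\Theta(\epsilon)$ at $p_i$ and $o(\epsilon)$ below the cell.

If $j=0$, then $F_i$ moves mass $h$ up to $p_i$, over a distance $O(h)$. By Fact 1 the difference is $\Theta(\xi^dh)$ at $p_i$ and $O(\xi^{d-1}h^2)$ below the cell.

If $j=d\ge1$, the words $\mathsf u_d^\pm$ have equal mass, so only the integral of $V$ changes at these prices. Let $\Delta_l(z)$ be that integral along $\mathsf u_l^+$ minus the integral along $\mathsf u_l^-$, when the distribution function starts at level $z$. Then
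$$\Delta_1(z)=h\big[V(z+h+\vartheta h)-V(z+h-\vartheta h)\big],$$
$$\Delta_{l+1}(z)=\Delta_l(z)-\Delta_l(z+2^lh).$$
Hence $\Delta_d(z)=-C|\vartheta|h^{d+1}V^{(d)}(z+O(h))$ for a constant $C>0$. Also $V^{(d)}(0)>0$, by Fact 1.

The difference at $p_i$ is $-\Delta_d(z)=\Theta(\epsilon)$, for some $z\le2\xi$. Below the cell it is the difference of two values of $\Delta_d$ at arguments $O(h)$ apart, which is $O(\epsilon h)$. $\square$

**Proof of Lemma 7:** We bound the $\chi^2$ divergence, which dominates KL. On bid vectors, the likelihood ratio is $1+O(|\vartheta|)$, and it equals $1$ unless some bid is an atom of factor $i$. That event has probability $O(h)$, which proves the flank bound. Above the cell the two revenue laws coincide. We now treat the remaining prices, first for $p\ge1$.

*Step 1: noise from the high bids.* Let $Y=\int_{\bar p}^\infty W_{N(t)}\,dt$. Given $N(\bar p)=r\ge2$, it is a sum of independent exponentials with rates $\lambda_q=q\lambda/W_q$, for $2\le q\le r$. Let $f_r$ be its density, and put $f_0=f_1=0$ and $\ell(y)=\min\{y,1\}$. For $y>0$,
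$$f_r\lesssim y^{r-2},\qquad f_{r-1}\lesssim f_r/\ell,\qquad|f_r^{(l)}|\lesssim_l f_r/\ell^l.\tag{14}$$
The first bound follows by convolution. The others follow by induction from $f_r'=\lambda_r(f_{r-1}-f_r)$. Indeed, the derivative bound for $f_{r-1}$ shows that it varies by a bounded factor on $[y-\ell/2,y]$, so convolution gives $f_r\gtrsim\ell f_{r-1}$.

Fix a smooth function $\Psi$ with values in $[0,1]$, equal to $0$ below $4$ and to $1$ above $5$. Split each law into a *rough* part, weighted by $1-\Psi(Y/\xi)$, and a *smooth* part, weighted by $\Psi(Y/\xi)$.

On the rough part, $B^{(2)}\le\bar p+5\xi/w_1$, so $m-1$ bids lie in a set of probability $O(\xi)$. The probability that, in addition, some bid lies in factor $i$ is $O(h\xi^{m-2})$. Even if all bids are revealed, this part contributes $O(\vartheta^2h\xi^{m-2})$.

*Step 2: words as operators.* By (1), the smooth part of $R(p)$ has density
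$$\sum_r\frac{m!}{(m-r)!}F(p)^{m-r}\,\nu_r(\,\cdot-pQ_r),\tag{15}$$
where term $r$ corresponds to $N(p)=r$. At $p=\bar p$,
$$\nu_r(y)=\frac{(1-F(\bar p))^r}{r!}\Psi(y/\xi)f_r(y).$$
For smaller $p$, the vector $\nu=(\nu_r)$ is obtained by applying to this one the part of the word lying at or above $p$, read as a product of the operators
$$(\mathsf b^s\nu)_r(y)=\nu_r(y-shW_r),\qquad(\mathsf a^s\nu)_r=\sum_{q=0}^r\frac{(sh)^q}{q!}\nu_{r-q}.$$

Say that a vector of smooth functions has *order $n$* if it vanishes for $y<4\xi$ and
$$|\nu_r^{(l)}|\lesssim_l(h/\ell)^n\ell^{-l}f_r\qquad\text{for all } r,l,$$
with constants independent of $\xi$. An operator has order $n$ if it raises orders by $n$. By (14), the vector at $\bar p$ has order $0$.

A word of mass and length at most $\xi$ acts as
$$\nu_r\mapsto\sum_q\int\nu_{r-q}(\cdot-z)\,\omega_{r,q}(dz).$$
Here $\omega_{r,q}$ is a positive measure on $[0,\xi]$ of mass at most $\xi^q$, and $\omega_{r,0}$ is a unit atom. By (14), such a word has order $0$, with constants independent of its number of letters. The same representation shows that $\mathsf w-I$ has order $1$ if $\mathsf w$ has mass and length $O(h)$.

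The operator $(\mathsf u_0^+-\mathsf u_0^-)/\vartheta$ has order $1$. With $\mathsf e=\mathsf u_l^+-\mathsf u_l^-$, we have the identity
$$\mathsf u_l^+\mathsf w\mathsf u_l^--\mathsf u_l^-\mathsf w\mathsf u_l^+=\mathsf e(\mathsf w\mathsf u_l^--I)-(\mathsf u_l^-\mathsf w-I)\mathsf e.$$
Taking $\mathsf w=I$ shows inductively that $(\mathsf u_j^+-\mathsf u_j^-)/\vartheta$ has order $j+1$. Taking $\mathsf w=\mathsf b^{g_i}\mathsf a^M$ shows that the two versions of factor $i$ differ by $\vartheta$ times an operator of order $j+2$.

*Step 3: from order to divergence.* Consider the event that $r$ bids exceed $\bar p$ and the others are zero. It shows that the absolutely continuous part of the full law $P_{i,p}$ has density at least a constant times
$$\sum_{r\ge2}\xi^{m-r}\big(f_r\mathbf 1_{[4\xi,\infty)}\big)(\,\cdot-pQ_r).\tag{16}$$
By Cauchy–Schwarz, changing $\nu$ in (15) by $\vartheta$ times a vector of order $n\ge1$ contributes at most a constant times
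$$\vartheta^2\sum_{r\ge2}\xi^{m-r}\int_{4\xi}^\infty(h/\ell)^{2n}f_r\lesssim\vartheta^2\ln\frac1\xi\,\big(h^{2n}+\xi^{m-1}(h/\xi)^{2n}\big).$$
The last term in parentheses is at most $h\xi^{m-2}$.

Below the cell, $F_0(p)=F_i(p)$ and $n=j+2$. In the core with $j\ge1$, again $F_0(p)=F_i(p)$, and $n=j+1$. This proves those two bounds.

The same calculation bounds the divergence of the pair $(N(p),R(p))$, by comparing (15) and (16) term by term. For $p<1$, the revenue is a function of $(N(1),R(1))$, so these prices are covered too.

*Step 4: the core when $j=0$.* Here $F_i(p)=x-h$, where $x=F_0(p)$. The two vectors are $\nu=\mathsf b^s\tilde\nu$ and $\mathsf b^s\mathsf a\tilde\nu$, with $s=O(1)$ and $\tilde\nu$ of order $0$. The commutator of $\mathsf b^s-I$ and $\mathsf a-I$ has order $2$. By Step 3, we may therefore replace the second vector by $\mathsf a\nu$.

Interpolate in (15), using $x-\tau h$ and $\mathsf a^\tau\nu$ for $0\le\tau\le1$. The derivative in $\tau$ is
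$$h\sum_{r<m}\frac{m!\,(x-\tau h)^{m-r-1}}{(m-r-1)!}\Big[(\mathsf a^\tau\nu)_r(\cdot-pQ_{r+1})-(\mathsf a^\tau\nu)_r(\cdot-pQ_r)\Big].$$
Terms with $r\ge k$ vanish, because $Q_{r+1}=Q_r$. The others have total variation $O(h\xi^d)$. By (14), they are pointwise $O(h/\xi)$ times (16). They therefore contribute $O(h^2\xi^{d-1})$. $\square$

**Proof of Theorem 3:** *The bound $\Omega(\sqrt T)$.* The ratio $U/V$ goes from $0$ to $1$ on $(0,1)$. Choose $x_0\in(0,1)$ where its derivative is nonzero, and put $v=1-U(x_0)/V(x_0)$. Let a bid equal $v$ with probability $x=x_0\pm cT^{-1/2}$, and equal $1$ otherwise.

The expected revenue is nondecreasing on $[0,v]$ and on $(v,1]$, and
$$\mu(1)-\mu(v)=(1-v)V(x)-U(x).$$
This difference has order $T^{-1/2}$, with opposite signs in the two cases. For small $c$, the two laws of all $mT$ bids are within total variation $1/2$. So, under one of them, any algorithm plays on the wrong side of $v$ for $\Omega(T)$ rounds in expectation.

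*The other two bounds.* We use the construction of Section II-D with the following parameters.

- If $2m\le3k-4$, take $j=0$ and $h=\xi^{k/2}$. For larger $m$, the second claimed bound already follows from the first.
- If $k<m<2k-3$, take $j=d$, $h^{2d+2}=\xi^{m-1}$, and $|\vartheta|=\xi^dh^{d+1}$. Then $\kappa=(2k-3-m)/(2d+2)>0$.

In both cases, choose $\xi$ so that
$$\vartheta^2h\xi^{m-2}=\frac1{T\ln^2T}.\tag{17}$$

We show that every algorithm, possibly randomized, has expected regret $\Omega(\epsilon T)$ under one of $F_0,\dots,F_K$. We may assume that its regret under $F_0$ is at most $\epsilon T$. By Lemma 6 and averaging, some cell $i$ is then played at most $3T/K$ times in expectation under $F_0$, and its flank at most $3\epsilon T/(K\xi^dh)$ times.

Apply the chain rule and Lemma 7 to the two laws of the history. For $j=0$, each of $h^4$ and $\xi^{d-1}h^2/K$ is $O(h\xi^{m-2})$. For $j=d\ge1$, the same holds for $h^{2d+4}$, $h^{2d+2}/K$, and $\epsilon/(K\xi^d)$. In both cases the total divergence is
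$$O\big(T\vartheta^2h\xi^{m-2}\ln(1/\xi)\big)=o(1).$$
By Markov's and Pinsker's inequalities, under $F_i$ the algorithm spends at least $T/2$ rounds outside cell $i$ with probability $1-o(1)$. Lemma 6 gives regret $\Omega(\epsilon T)$.

In the first case $\epsilon\asymp\xi^{m-k/2}$, and (17) gives $\xi^{m-2+k/2}=\tilde\Theta(1/T)$. In the second case $\epsilon=\xi^{m+d-1}$, and (17) gives $\epsilon^2\xi^\kappa=\tilde\Theta(1/T)$. These yield the stated exponents.

Finally, cap all bids at $\Lambda=2+3\lambda^{-1}\ln T$. The probability that any bid is affected in $T$ rounds is $O(T^{-2})$. Expected revenues on $[0,\Lambda]$ change by $O(T^{-3})$, so expected regrets change by $o(1)$. Dividing bids and prices by $\Lambda$ gives distributions on $[0,1]$ and loses a factor $O(\ln T)$. $\square$

**Proof of Theorem 4:** Only finitely many $m$ are below $4k$, so assume $m\ge4k$. Then $\sigma=0$ and $H=1$. The constants in Lemma 3, in the analysis of test (4), and in the first and last bounds of Lemma 4 do not depend on $m$.

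With $v=m(1-x)$, equation (8) gives
$$U',V'\le m(1+v)^kx^{m-1-k}\le C_k\,mx^{(m-3)/2},$$
because $x^{m/4}\le e^{-v/4}$. In a low window this gives $U(x_+)=O_k(\epsilon)$, so there are $\tilde O(1)$ probes. In a middle window, Lemma 3 shows that $U(G)-U(F)$ and $V(G)-V(F)$ are $O_k(n^{-1/2})$. By (2), two probes suffice. Each stage therefore takes $\tilde O(\epsilon^{-2})$ rounds, uniformly in $m$. $\square$

**Proof of Theorem 5:** In each stage, play one batch of weight $L^2/\epsilon^2$ at $a=\min P$. Impose (3) on each slot's payment as well as on the total. This determines $\mu_F(a)$ to within $O(\epsilon/L)$.

For $t>a$ and $1\le s\le k$, the event $N(t)\le s$ says that slot $s$ earns less than $c_st$. Its probability is therefore also determined to within $O(\epsilon/L)$. The case $s=1$ gives (10) at $t$, and hence determines $\mathbb P(N(t)=0)=F(t)^m$ to the same accuracy.

By Fact 1, all active prices now have width $O(\epsilon/L)$. Apply Step 3 of Algorithm 1 and sum over stages as in Theorem 2. $\square$
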